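# THE OPTIMAL RANGE OF SELF-NORMALIZED MODERATE DEVIATIONS FOR CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far into the tail Chernoff's distribution approximates the self-normalized nonparametric maximum likelihood estimator at a point in the current status model. Near the point, the event-time density is assumed positive and Hölder of a known order $s>0$, and the examination-time density positive and Hölder of order $\min(s,1)$. We construct a normalizer, computed from the data and the hypothesized value, for which the relative error tends to zero in the range $o(n^{s/(3s+9)})$, uniformly over the Hölder class. No exponentially consistent normalizer has a wider uniform range. Under the Lipschitz assumptions of Gao, Xiong and Zhao (2018), the range is $o(n^{1/12})$ in place of $o(n^{1/30}/(\log n)^{1/10})$. It is $o(n^{1/6})$ for $s=3$, and its exponent tends to $1/3$ as $s\to\infty$. In the Lipschitz case, a plug-in normalizer that does not use the hypothesized value reaches $o(n^{1/15})$. Tests and confidence intervals at very small levels are given as applications.

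## 1. Introduction

The nonparametric maximum likelihood estimator (NPMLE) of a monotone function converges at the cube root rate at a point where the derivative is nonzero. Prakasa Rao (1969) found the limit law for a monotone density, and Groeneboom and Wellner (1992) found it for current status data. Groeneboom (1989) expressed this law, Chernoff's distribution, through Airy functions and determined its tail. The scale of the limit involves the unknown derivative. Banerjee and Wellner (2001) and Deng, Han and Zhang (2021) avoided this nuisance parameter by using statistics with other, pivotal, limits. For isotonic regression with known scale, Han and Kato (2022) proved a Berry–Esseen bound of order $n^{-1/3}$ up to logarithms.

Inference at very small levels requires control of the relative error. For self-normalized sums of i.i.d. variables with a finite third moment, this error vanishes in the range $o(n^{1/6})$; see Jing, Shao and Wang (2003). The work closest to ours is Gao, Xiong and Zhao (2018). Their Theorem 2.1 states such a Cramér-type result for the current status NPMLE, with Lipschitz densities, in the range $o(n^{1/30}/(\log n)^{1/10})$.

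Here we determine the best range when the event-time density is locally Hölder of a known order $s$, under Assumption (A$_s$) below. The range $o(n^{s/(3s+9)})$ is attained by a normalizer that depends on the data and, as in a self-normalized sum, on the centering value. Exponentially consistent normalizers cannot exceed it uniformly over the Hölder class.

Two informal considerations guide the construction. First, the logarithm of the tail probability at $x$ contains, beyond its cubic term, a term of order $x^4n^{-1/3}$. This term must be removed to pass $n^{1/12}$. Second, a relative error $\varepsilon$ in the normalizer changes the tail by a factor of about $\exp(2\varepsilon x^3)$. In the optimal range this factor is far from one. We do not try to make it small. We minimize over the nuisance parameters in such a way that the factor becomes a likelihood ratio, whose expectation is one.

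Several ingredients come from elsewhere. Our statistic is a cubic analogue of the signed root of a profile deviance [Barndorff-Nielsen (1986)]. It is also related to the maximized $p$-values of Berger and Boos (1994). The passage from a curved boundary to an area penalty by a change of measure appears for Brownian motion in Groeneboom (1989) and Ferrari and Spohn (2005). Ott and Velenik (2025) used it for random walks and found the order of the resulting correction. Transfer operators for area-penalized walks were studied by Ioffe, Shlosman and Velenik (2015).

Section 2 defines the normalizer and states the results. Section 3 derives them from a conditional tail theorem. Section 4 treats tests and confidence intervals. The conditional tail theorem is proved in Section 5.

## 2. Main results

### 2.1. Current status data

Event times $X_i$ and examination times $T_i$, $1\le i\le n$, are independent, with distribution functions $F_0$ and $G$ on $[0,\infty)$. One observes $T_i$ and $\delta_i=1\{X_i\le T_i\}$. The NPMLE $\hat F_n$ is taken right-continuous and constant between examination times. Fix $0<\epsilon_0<t_0$, $s>0$ and $L>2$, and put $k=\lceil s\rceil$.

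**Assumption (A$_s$).** $F_0$ and $G$ are continuous, and on $[t_0-\epsilon_0,t_0+\epsilon_0]$:

- $1/L\le F_0\le1-1/L$, and $f_0=F_0'$ and $g=G'$ take values in $[1/L,L]$;
- the first $k$ derivatives of $F_0$ are bounded by $L$, and $F_0^{(k)}$ is Hölder with exponent $s+1-k$ and constant $L$;
- $g$ is Hölder with exponent $\min(s,1)$ and constant $L$.

Let $\mathcal P_s(L)$ be the class of such pairs $(F_0,G)$. A pair satisfying (A1) and (A2) of Gao, Xiong and Zhao (2018) belongs to $\mathcal P_1(L)$ for suitable $L$ and $\epsilon_0$. Set
$$\sigma=\{4F_0(t_0)(1-F_0(t_0))f_0(t_0)/g(t_0)\}^{1/3}.$$

Let $B$ be a two-sided Brownian motion, $\tau=\operatorname{argmin}_w\{B(w)+w^2\}$ and $\bar F_\tau(x)=P(\tau\ge x)$. The minimizer is a.s. unique, and its law is symmetric and continuous. Write the zeros of the Airy function as $-2^{1/3}\mu_i$, with $0<\mu=\mu_1<\mu_2<\cdots$. By Groeneboom (1989) and Hooghiemstra and Lopuhaä (1998, Lemma 2.1), there is a constant $c_\tau>0$ such that, as $x\to\infty$,
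$$\bar F_\tau(x)\sim c_\tau x^{-1}e^{-Q(x)},\qquad Q(x)=\tfrac23x^3+4^{1/3}\mu x.\tag{2.1}$$

### 2.2. The normalizer

Put
$$h=n^{-1/(s+3)},\qquad H=n^{1/3}h=n^{s/(3s+9)},\qquad \epsilon_n=(H\log n)^{-1},$$
so that $nh^3=H^3=h^{-s}$. The *window* is $\{|t-t_0|\le h\}$. Its *inner part* is $\{|t-t_0|\le h/2\}$, and the rest is its *outer part*.

Let $\nu(\mathcal I)$ be the number of examination times in $\mathcal I$, and let
$$\hat g(t)=\nu([t-n^{-1/3},t+n^{-1/3}])/(2n^{2/3}).$$
Call the design $(T_1,\dots,T_n)$ *regular* if
$$|\nu(\mathcal I)-n|\mathcal I|\hat g(t)|\le n^{2/3}\epsilon_n\tag{2.2}$$
for all intervals $\mathcal I$ in the window of length $|\mathcal I|\le n^{-1/3}$ and all $t\in\mathcal I$.

Let $\theta\in(0,1)$ be the hypothesized value of $F_0(t_0)$. For $\beta=(\beta_0,\dots,\beta_k)$ define
$$q_\beta(t)=h\sum_{j=1}^k\beta_j\Big(\frac{t-t_0}h\Big)^j,\qquad \operatorname{logit}p_\beta(t)=\operatorname{logit}\theta+q_\beta(t).$$
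The function $p_\beta$ increases on the window when $\beta$ lies in
$$\mathcal B=\Big\{\beta:\beta_1>2\sum_{j\ge2}j|\beta_j|\Big\}.$$
Let $\mathcal L(\beta)$ be the log-likelihood of the indicators in the outer part, in the logistic model with logits $\operatorname{logit}\theta+h\beta_0+q_\beta(T_i)$. Put $D(\beta)=\sup_{\mathbb R^{k+1}}\mathcal L-\mathcal L(\beta)$.

For a level $a\in[0,1]$, let $\mathcal T$ be the set of $t$ in the inner part at which $p_\beta(t)$ lies strictly between $\theta$ and $a$. With $\mathrm{KL}(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$, define
$$I(\beta,a)=\sum_{T_i\in\mathcal T}\mathrm{KL}(a,p_\beta(T_i)),\qquad A(\beta,a)=\int_{\mathcal T}\{na(1-a)\hat g(t)q_\beta'(t)^2\}^{1/3}dt,$$
$$J=I+\mu A,\qquad \Phi(a)=\inf_{\beta\in\mathcal B}\{J(\beta,a)+D(\beta)\}.$$
For a regular design, set
$$Z_n(\theta)=\operatorname{sgn}(\hat F_n(t_0)-\theta)\,Q^{-1}\big(\Phi(\hat F_n(t_0))\big),\tag{2.3}$$
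and otherwise set $Z_n(\theta)=0$. The normalizer $\hat\sigma_n\in(0,\infty]$ is defined by
$$Z_n(\theta)=n^{1/3}(\hat F_n(t_0)-\theta)/\hat\sigma_n,$$
with $\hat\sigma_n=\infty$ when $Z_n(\theta)=0$. It depends only on the data, $t_0$, $\theta$ and $s$. Outside Section 4 we take $\theta=F_0(t_0)$.

### 2.3. Self-normalized moderate deviations

The normalizer converges exponentially fast, in the following sense.

**Proposition 2.1.** *For each $\varepsilon\in(0,1)$ there are $c,c_\varepsilon>0$ such that, for large $n$ and all $(F_0,G)\in\mathcal P_s(L)$,*
$$P(\text{the design is not regular})\le\exp\{-cn^{2/(s+3)}/\log^2n\},$$
$$P\big(\text{the design is regular},\ \hat F_n(t_0)\ne\theta,\ |\hat\sigma_n/\sigma-1|>\varepsilon\big)\le e^{-c_\varepsilon H^3}.$$
*In particular, $P(\hat\sigma_n<(1-\varepsilon)\sigma)\le e^{-c_\varepsilon H^3}$.*

**Theorem 2.1.** *Let $s>0$ and $b_n=o(n^{s/(3s+9)})$. Then, uniformly for $(F_0,G)\in\mathcal P_s(L)$ and $0\le x\le b_n$,*
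$$\frac1{\bar F_\tau(x)}P\Big(\pm\frac{n^{1/3}(\hat F_n(t_0)-F_0(t_0))}{\hat\sigma_n}\ge x\Big)\to1.\tag{2.4}$$

The next theorem shows that this range is optimal.

**Theorem 2.2.** *Fix $(F_0,G)\in\mathcal P_s(L')$ with $L'<L$, and suppose that $\limsup b_n/n^{s/(3s+9)}>0$. Let $\sigma_n'\in(0,\infty]$ be any statistics such that, under $(F_0,G)$,*
$$b_n^{-3}\log P(\sigma_n'<(1-\varepsilon)\sigma)\to-\infty\quad\text{for all }\varepsilon>0.\tag{2.5}$$
*Then there are pairs $(F_{1,n},G)\in\mathcal P_s(L)$, with each $F_{1,n}$ equal to $F_0$ on a neighborhood of $t_0$, such that (2.4) with $\sigma_n'$ in place of $\hat\sigma_n$ does not hold uniformly for $0\le x\le b_n$ under both $(F_0,G)$ and $(F_{1,n},G)$.*

The definition of $\sigma_n'$ may use $\theta$, $G$ and the derivatives of $F_0$ at $t_0$, since these are common to both pairs. By Proposition 2.1, $\hat\sigma_n$ satisfies (2.5) whenever $b_n=o(H)$.

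For $s=1$ we also give a normalizer that does not involve $\theta$. Let $\bar h=n^{-1/5}$. Let $\nu_\pm$ be the number of $i$ with $\bar h<\pm(T_i-t_0)\le2\bar h$, and let $\bar\delta_\pm$ and $\bar T_\pm$ be the averages over these $i$. Put
$$\tilde f=\frac{\bar\delta_+-\bar\delta_-}{\bar T_+-\bar T_-},\qquad\tilde g=\frac{\nu_++\nu_-}{2n\bar h},\qquad\tilde\sigma_n^3=4\hat F_n(t_0)(1-\hat F_n(t_0))\tilde f/\tilde g,$$
with $\tilde\sigma_n=\infty$ if the last expression is undefined or not positive.

**Theorem 2.3.** *If $b_n=o(n^{1/15})$, then (2.4) holds with $\tilde\sigma_n$ in place of $\hat\sigma_n$, uniformly for $(F_0,G)\in\mathcal P_1(L)$ and $0\le x\le b_n$.*

**Remark 2.1.** We do not retain the density estimators of Gao, Xiong and Zhao (2018). With the suggested bandwidth, their estimator of $g(t_0)$ has bias of order $1/\log n$ when $g'(t_0)\neq0$. We could not reconcile this with the accuracy required in their display (3.2). No result of that paper is used below.

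## 3. Proofs of the main results

We argue along an arbitrary subsequence of sample sizes. For each $n$, the pair in $\mathcal P_s(L)$, the design and the other free quantities are chosen arbitrarily, subject to the stated conditions. Limits proved in this way are uniform. Throughout, $n$ is large, and $c,C$ are positive constants depending only on the class.

Write $f=f_0(t_0)$ and $v_0=\theta(1-\theta)$. Levels are parametrized as $a=\theta+r\sigma n^{-1/3}$, and we write $J(\beta,r)$, $\Phi(r)$, and so on. The examination times are a.s. distinct and different from $t_0$. A design is *good* if it is regular and
$$|\nu(\mathcal I)-ng(t_0)|\mathcal I||\le nh/\log n\quad\text{for all intervals }\mathcal I\text{ in the window}.\tag{3.1}$$

Let $\mathsf P$ be the conditional law given the design. Put
$$\beta_0^\circ=0,\qquad \beta^\circ_j=h^{j-1}(\operatorname{logit}F_0)^{(j)}(t_0)/j!\quad(1\le j\le k).$$
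Under $\mathsf P_\beta$, the indicators in the window are independent. They have means $p_{\beta^\circ}(T_i)$ in the inner part, and follow the logistic model with parameter $\beta$ in the outer part. Write $\mathsf P^\circ=\mathsf P_{\beta^\circ}$ and $J^\circ(r)=J(\beta^\circ,r)$.

Let $\check F=\theta+\check r\sigma n^{-1/3}$ be the NPMLE at $t_0$ computed from the inner part alone. The following theorem is proved in Section 5.

**Theorem 3.1.** *Let the designs be good.*

(i) *For fixed $r\in\mathbb R$, $\mathsf P^\circ(\check r\ge r)\to\bar F_\tau(r)$.*

(ii) *If $r\to\infty$ and $r=o(H)$, then $\mathsf P^\circ(\check r\ge r)\sim c_\tau r^{-1}e^{-J^\circ(r)}$.*

### 3.1. Design and localization

**Lemma 3.1.** *Conditions (2.2) and (3.1) fail with probabilities at most $\exp(-ch^{-2}/\log^2n)$ and $\exp(-cnh/\log^2n)$, respectively. For a good design, $\hat g=g(t_0)+O(1/\log n)$ on the window, and for points and intervals in the window,*
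$$|\hat g(t)-\hat g(t')|\le C\epsilon_n(1+n^{1/3}|t-t'|),\qquad\Big|\nu(\mathcal I)-n\int_{\mathcal I}\hat g\Big|\le C\epsilon_n(n^{2/3}+n|\mathcal I|).\tag{3.2}$$

*Proof.* Apply Bernstein's inequality to the intervals in $[t_0-2h,t_0+2h]$ with endpoints on a grid of mesh $1/n$, and pass to all intervals by monotonicity. Outside an event of the first stated probability,
$$|\nu(\mathcal I)-nG(\mathcal I)|\le n^{2/3}\epsilon_n/4\quad\text{whenever }|\mathcal I|\le2n^{-1/3}.$$
Since $g$ varies by $O(n^{-\min(s,1)/3})=o(\epsilon_n)$ on such intervals, (2.2) follows. The same argument with tolerance $nh/(2\log n)$ gives (3.1).

Two points at distance at most $n^{-1/3}$ lie in a common interval of that length, so (2.2) gives $|\hat g(t)-\hat g(t')|\le2\epsilon_n$. Subdividing longer intervals gives (3.2). The oscillation of $\hat g$ on the window is therefore $O(H\epsilon_n)=O(1/\log n)$. Comparing (3.1) and (3.2) for the whole window completes the proof. □

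Since $nh/\log^2n\gg H^3$, the failure of (3.1) is negligible at every scale we consider.

Order the examination times so that $T_{(0)}<t_0<T_{(1)}$, and let $\bar\delta_{i:j}$ be the average of the indicators at $T_{(i)},\dots,T_{(j)}$. The max–min formula [Robertson, Wright and Dykstra (1988)] reads
$$\hat F_n(t_0)=\max_{i\le\kappa}\min_{j\ge\kappa}\bar\delta_{i:j}=\min_{j\ge\kappa}\max_{i\le\kappa}\bar\delta_{i:j},\qquad\kappa=0.$$
The reflection $(t,\delta,\theta)\mapsto(2t_0-t,1-\delta,1-\theta)$ reverses the signs of our statistics and replaces $\kappa=0$ by $\kappa=1$. We therefore allow $\kappa\in\{0,1\}$ and treat only upper tails.

Let $S$ be the right-continuous step function with $S(t_0)=0$ and jump $\delta_i-a$ at $T_i$. Put $M=-\min_{t\le t_0}S(t)$. Then
$$\hat F_n(t_0)\ge a\iff\min_{t\ge T_{(\kappa)}}S(t)\ge\min_{t<T_{(\kappa)}}S(t).\tag{3.3}$$
The jumps are bounded by one, so
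$$E_-\subset\{\hat F_n(t_0)\ge a\}\subset E_+,\qquad E_\pm=\Big\{M\pm1+\min_{t\ge t_0}S(t)\ge0\Big\}.\tag{3.4}$$
The same relations hold for $\check F$, with $S$ restricted to the inner part.

We need two maximal inequalities. Let $Y_i$ be independent indicators with means at most $a-d$, where $d>0$. By Hoeffding's lemma, $\exp\{4d\sum_{i\le j}(Y_i-a)+2jd^2\}$ is a supermartingale. Hence
$$P\Big(\sum_{i\le j}(Y_i-a)\ge0\text{ for some }j\ge j_0\Big)\le e^{-2j_0d^2}.\tag{3.5}$$

Next let $0<a-\theta\to0$ and $\lambda=\operatorname{logit}a-\operatorname{logit}\theta\sim(a-\theta)/v_0$. An indicator $Y$ with mean at most $\theta$ satisfies
$$\log Ee^{3\lambda(Y-a)/2}\le v_0\lambda^2\big(-\tfrac32+\tfrac98+o(1)\big)<0.$$
Hence, under $\mathsf P$ and $\mathsf P^\circ$,
$$\Pr(\lambda M\ge z)\le e^{-3z/2},\qquad z\ge0.\tag{3.6}$$

**Lemma 3.2.** *For a good design and $1\le y\le cH$, the event $\{|\check r|>y\}$ has probability at most $2e^{-cy^3}$ under both $\mathsf P$ and $\mathsf P^\circ$. Moreover, $\mathsf P(\hat F_n(t_0)\ne\check F)\le Ce^{-cH^3}$.*

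*Proof.* Put $d=y\sigma n^{-1/3}$, and let $j$ be the last index with $T_{(j)}\le t_0+d/(4L)$. Then $j\ge cnd$, and all means up to index $j$ are at most $\theta+d/2$. Since $\check F\le\max_{i\le\kappa}\bar\delta_{i:j}$, (3.5) bounds the upper tail by $e^{-cnd^3}$. The lower tail is symmetric.

Put $d_0=h/(8L)$. To the right of $t_0+h/4$, the means under $\mathsf P$ are at least $\theta+2d_0$. Apply (3.5) to $1-\delta_i$. With probability at least $1-e^{-cH^3}$, we have $S(t)>S(t_0+h/4)$ for all $t>t_0+h/2$ and all $a\le\theta+d_0$. The analogous statement holds on the left for $a\ge\theta-d_0$.

On these two events, (3.3) gives the same answer for $\hat F_n(t_0)$ and $\check F$ whenever $|a-\theta|\le d_0$. The estimators then coincide if $|\check F-\theta|<d_0$. By the first claim, this last condition fails with probability at most $2e^{-cH^3}$. □

**Lemma 3.3.** *Let the designs be good, and let the event $E$ depend only on the indicators in the window. If $\mathsf P^\circ(E)\ge e^{-y}$ with $1\le y=o(H^3)$, then $\mathsf P(E)\sim\mathsf P^\circ(E)$.*

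*Proof.* The logits under the two laws differ by $d_i=O(h^{s+1})$, so $\sum d_i^2\le Cnh^{2s+3}=CH^{-3}$. The function $z\mapsto\log(1+e^z)$ has second derivative at most $1/4$. Therefore, for $\gamma>1$, the $\gamma$th moment of either likelihood ratio is at most $\exp\{\gamma(\gamma-1)\sum d_i^2/8\}$. Hölder's inequality gives
$$\mathsf P(E)\le\mathsf P^\circ(E)^{1-1/\gamma}e^{C\gamma/H^3},$$
and the same bound with the laws interchanged. Take $\gamma=(yH^3)^{1/2}$, so that $y/\gamma\to0$ and $\gamma/H^3\to0$. □

### 3.2. The profiled exponent

In Lemmas 3.4 and 3.5 and the discussion between them, the designs are good. The symbol $\nabla$ denotes the gradient in $\beta$.

**Lemma 3.4.** *Let $\beta=\beta^\circ+u$ with $u\to0$.*

(i) *If $0\le r=o(H)$, then $A(\beta,r)=(1+o(1))4^{1/3}r$ and $J(\beta,r)=(1+o(1))Q(r)$.*

(ii) *If $x\to\infty$, $x=o(H)$ and $r,r'\in[x/2,2x]$, then $|\nabla I(\beta^\circ,r)|\le Cx^3$ and*
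$$J(\beta,r)=J^\circ(r)+u\cdot\nabla I(\beta^\circ,r')+O\big(x^3|u|^2+(x+x^2|r-r'|)|u|\big),\tag{3.7}$$
$$J^\circ(r)-J^\circ(r')\asymp x^2(r-r')\quad\text{for }r>r'.\tag{3.8}$$

*Proof.* On the window, $p_\beta'=f+o(1)$ and $q_\beta'=f/v_0+o(1)$. Thus $\mathcal T=(t_0,t_0+\ell)$, where $\ell=(1+o(1))r\sigma n^{-1/3}/f$. This gives the formula for $A$.

On $\mathcal T$ we have $\mathrm{KL}(a,p_\beta(t))=(1+o(1))f^2(t_0+\ell-t)^2/(2v_0)$. By Lemma 3.1,
$$\sum_{T_i\in\mathcal T}(t_0+\ell-T_i)^2=\int_0^\ell2(\ell-z)\,\nu((t_0,t_0+z])\,dz=(1+o(1))\frac{ng(t_0)\ell^3}3+O(\epsilon_nr^2).$$
So $I=(1+o(1))\frac23r^3+O(\epsilon_nr^2)$. Since $r^2\le r+r^3$, part (i) follows.

For (ii), with sums over $t_0<T_i\le t_0+h/2$,
$$\nabla I=-\sum(a-p_\beta(T_i))_+\nabla q_\beta(T_i),\qquad\partial_aI=\sum(\operatorname{logit}a-\operatorname{logit}p_\beta(T_i))_+.$$
There are $O(xn^{2/3})$ nonzero terms. In each of them, $a-p_\beta(T_i)$ and $|\nabla q_\beta(T_i)|$ are $O(xn^{-1/3})$. A positive fraction of the terms of $\partial_aI$ are at least $cxn^{-1/3}$. Hence $|\nabla I|\le Cx^3$, $\partial_rI\asymp x^2$, and
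$$|\nabla I(\beta,r)-\nabla I(\beta^\circ,r')|\le C(x^3|u|+x^2|r-r'|).$$

Between $(\beta,r)$ and $(\beta^\circ,r')$, the length $\ell$ changes by $O(n^{-1/3}(x|u|+|r-r'|))$. The integrand of $A$ is $O(n^{1/3})$ and changes by $O(n^{1/3}|u|+|r-r'|)$. So $A$ changes by $O(x|u|+|r-r'|)$. These bounds give (3.7) and (3.8). □

Let $\mathbf z_i=(((T_i-t_0)/h)^j)_{0\le j\le k}$, and let $U=h\sum\delta_i\mathbf z_i$, the sum being over the outer part. Up to a term free of $\beta$,
$$\mathcal L(\beta)=\beta\cdot U-\Lambda(\beta),$$
where $\Lambda$ is convex and $\nabla\Lambda(\beta)=\mathsf E_\beta U$. Put $\Sigma=\nabla^2\Lambda(\beta^\circ)$.

For $|\beta-\beta^\circ|\le1$, all success probabilities are $\theta+O(h)$. Hence $\nabla^2\Lambda(\beta)=(1+O(h))\Sigma$ as quadratic forms. By (3.1), the eigenvalues of $\Sigma$ are of order $H^3$. Consequently $\nabla\Lambda$ has an inverse on a ball of radius $cH^3$ about $\nabla\Lambda(\beta^\circ)$, with Lipschitz constant $CH^{-3}$. Hoeffding's inequality gives
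$$\mathsf P_\beta(|U-\nabla\Lambda(\beta)|>zH^{3/2})\le Ce^{-cz^2}.\tag{3.9}$$
For $\beta=\beta^\circ$ the bound also holds under $\mathsf P$, because the mean of $U$ moves by only $O(nh^{s+3})=O(1)$.

**Lemma 3.5.** *If $|U-\nabla\Lambda(\beta^\circ)|=o(H^3)$ and $|r|=o(H)$, then $Q^{-1}(\Phi(r))=(1+o(1))|r|$. The infimum defining $\Phi(r)$ may be restricted to a ball about $\beta^\circ$ whose radius tends to zero.*

*Proof.* The maximizer $\hat\beta$ of $\mathcal L$ satisfies $\hat\beta-\beta^\circ\to0$. It lies in $\mathcal B$, since $\beta^\circ_1\ge c$ and $\beta_j^\circ=O(h)$ for $j\ge2$. Thus
$$\Phi(r)\le J(\hat\beta,r)=(1+o(1))Q(|r|)=o(H^3).$$
By convexity, $D(\beta)\ge cH^3\min(|\beta-\hat\beta|^2,1)$. As $J\ge0$, only points in a shrinking ball contribute to the infimum. There Lemma 3.4(i) and $D\ge0$ give the matching lower bound. Finally, $Q^{-1}$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it preserves factors $1+o(1)$. □

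**Proof of Proposition 2.1.** The first bound is in Lemma 3.1. Lemma 3.5 holds along all sequences, so there is $\eta>0$ with the following property. For large $n$ and a good design, the conditions
$$\hat F_n(t_0)=\check F\neq\theta,\qquad|\check r|\le\eta H,\qquad|U-\nabla\Lambda(\beta^\circ)|\le\eta H^3$$
imply $|\hat\sigma_n/\sigma-1|\le\varepsilon$. Now apply Lemmas 3.1 and 3.2 and (3.9). □

### 3.3. Proofs of the theorems

**Proof of Theorem 2.1.** Let $\check Z$ be (2.3) with $\check F$ in place of $\hat F_n(t_0)$. It suffices to prove, for good designs and $0\le x=o(H)$, that
$$\mathsf P^\circ(\check Z\ge x)\sim\bar F_\tau(x).\tag{3.10}$$
Indeed, Lemmas 3.3 and 3.2 then give $\mathsf P(Z_n\ge x)\sim\bar F_\tau(x)$, and good designs have probability tending to one. Designs violating (3.1) have probability $o(\bar F_\tau(x))$. Irregular designs contribute nothing when $x>0$, and $o(1)$ when $x=0$.

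For bounded $x$, (3.10) follows from Theorem 3.1(i), Lemma 3.5 and (3.9). So let $x\to\infty$, and put $\rho=(x/H)^{3/2}\to0$.

*Step 1: a tilted parameter.* For $r\in[x/2,2x]$, define $\beta(r)$ by
$$\nabla\Lambda(\beta(r))=\nabla\Lambda(\beta^\circ)+\nabla I(\beta^\circ,r).$$
Then $\beta(r)$ is continuous in $r$, and $|\beta(r)-\beta^\circ|\le C\rho^2$. The divergence
$$\mathcal K(r)=\mathsf E_{\beta(r)}\{\mathcal L(\beta(r))-\mathcal L(\beta^\circ)\}$$
is $O(H^3\rho^4)=o(x^3)$. By Lemma 3.4 and the intermediate value theorem, there is $r^*\sim x$ with
$$J^\circ(r^*)+\mathcal K(r^*)=Q(x).\tag{3.11}$$
Put
$$\beta^*=\beta(r^*),\quad \xi=U-\nabla\Lambda(\beta^*),\quad \zeta=\Sigma^{-1/2}\xi,\quad W=(\beta^*-\beta^\circ)\cdot\xi.$$
Then
$$\log\frac{d\mathsf P_{\beta^*}}{d\mathsf P^\circ}=D(\beta^\circ)-D(\beta^*)=\mathcal K(r^*)+W,\qquad W^2\le C\rho^2x^3|\zeta|^2.\tag{3.12}$$

Let $\mathcal G=\{|\zeta|^2\le C_1x^3\}$. The mean of $\zeta$ under $\mathsf P^\circ$ is $O(\rho x^{3/2})$. So, by (3.9) and Lemma 3.2, we can fix $C_1$ such that
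$$\mathsf P^\circ(\mathcal G^c)+\mathsf P^\circ(|\check r|>C_1x)\le Ce^{-x^3}=o(\bar F_\tau(x)).\tag{3.13}$$
On $\mathcal G$ we have $W=o(x^3)$ and $|U-\nabla\Lambda(\beta^\circ)|=o(H^3)$.

*Step 2: expansion of $\Phi$ on $\mathcal G$.* Let $r\in[x/2,2x]$ and $\Delta=J^\circ(r)-J^\circ(r^*)$. For $u\to0$,
$$D(\beta^\circ+u)=D(\beta^\circ)-u\cdot\{\xi+\nabla I(\beta^\circ,r^*)\}+\tfrac12(1+o(1))u^\top\Sigma u.$$
Add (3.7) with $r'=r^*$. The terms containing $\nabla I$ cancel. By (3.8), the remainder in (3.7) is at most a constant times
$$x^3|u|^2+(x+|\Delta|)|u|\le(\rho^2+\rho)H^3|u|^2+\rho\,(x^2+\Delta^2)/x^3.$$
The first term on the right is $o(u^\top\Sigma u)$. Now minimize in $u$, using the restriction in Lemma 3.5 for the lower bound and $u=\Sigma^{-1}\xi$ for the upper bound. This gives
$$\Phi(r)=J^\circ(r)+D(\beta^\circ)-\tfrac12(1+o(1))|\zeta|^2+O\big(\rho+\rho\Delta^2/x^3\big).$$

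Expanding $\mathcal L$ about $\beta^*$ gives $D(\beta^*)=\frac12(1+o(1))|\zeta|^2$. Also $\Delta^2\le2W^2+Cx^3|\Delta+W|$, because $|\Delta+W|\le Cx^3$. With (3.11) and (3.12), we obtain deterministic numbers $\eta_n\to0$, $\eta_n>0$, such that
$$|\Phi(r)-Q(x)-(\Delta+W)|\le\eta_n(1+|\zeta|^2+|\Delta+W|).\tag{3.14}$$

*Step 3: integration.* Put $\chi=2\eta_n(1+|\zeta|^2)$, which is $o(x^3)$ on $\mathcal G$. By (3.8), on $\mathcal G$ there are $r_\pm\sim x$, depending only on $U$, with
$$J^\circ(r_\pm)=J^\circ(r^*)-W\pm\chi.$$
By (3.14), $\Phi(r)\ge Q(x)$ for $r\in[r_+,2x]$, and $\Phi(r)<Q(x)$ for $r\in[x/2,r_-)$. Lemma 3.5 extends these inequalities to $[2x,C_1x]$ and $[0,x/2]$, respectively. Hence, on $\mathcal G\cap\{|\check r|\le C_1x\}$,
$$\check r\ge r_+\ \Longrightarrow\ \check Z\ge x\ \Longrightarrow\ \check r\ge r_-.$$

The variables $\check r$ and $U$ are independent. Theorem 3.1(ii), (3.11) and (3.12) therefore give
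$$\mathsf P^\circ(\check r\ge r_\pm,\mathcal G)\sim\frac{c_\tau}xe^{-Q(x)}\,\mathsf E^\circ\big[e^{\mathcal K(r^*)+W\mp\chi};\mathcal G\big]=\frac{c_\tau}xe^{-Q(x)}\,\mathsf E_{\beta^*}\big[e^{\mp\chi};\mathcal G\big].$$
The last expectation tends to one by (3.9). Together with (3.13) and (2.1), this proves (3.10). □

**Proof of Theorem 2.2.** We use a two-point argument. Along a subsequence, take $x=c_1H\le b_n$, with $c_1>0$ so small that $\ell=x\sigma n^{-1/3}/f\le h$. Let $z_i=(T_i-t_0)/\ell$. For smooth $w$ on $[0,1]$, put
$$N(w)=\frac{f\ell}{v_0}\sum_{0<z_i\le1}w(z_i)(\delta_i-F_0(T_i)).$$
Note that $ng(t_0)f^2\ell^3/v_0=4x^3$. Under (3.1),
$$\sum_{0<z_i\le1} w(z_i)=ng(t_0)\ell\Big(\int_0^1w+o(1)\Big).$$

Let $E=\{n^{1/3}(\hat F_n(t_0)-\theta)/\sigma_n'\ge x\}$, $a=\theta+0.95f\ell$ and $w_0(z)=1-z$. Choose a smooth $w$ with compact support in $(0,1)$ and close enough to $w_0$ in $L^2$. Under $(F_0,G)$, outside an event of probability $O(e^{-x^3})$, condition (3.1) holds and
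$$\sigma_n'\ge0.95\sigma,\qquad f\ell M/v_0\le x^3,\qquad N(w_0-w)\le x^3/10.$$
These three bounds follow from (2.5), (3.6) and Hoeffding's inequality, respectively. Let $E'$ be the part of $E$ on which all four conditions hold.

On $E'$ we have $\hat F_n(t_0)\ge a$. So (3.4) gives
$$\sum_{0<z_i\le1}w_0(z_i)(\delta_i-a)=\int_0^1S(t_0+z\ell)\,dz\ge-M-1.$$
It follows that
$$N(w_0)\ge4x^3\int_0^1(1-z)(0.95-z)\,dz-x^3-o(x^3)\ge x^3/5.$$
Hence $N(w)\ge x^3/10$ on $E'$.

Extend $w$ by zero, and define
$$\operatorname{logit}F_{1,n}(t)=\operatorname{logit}F_0(t)+\gamma\ell^{s+1}w((t-t_0)/\ell).$$
The added term has Hölder norm $O(\gamma)$ of order $s+1$, and therefore so does $F_{1,n}-F_0$. Since $L'<L$, we have $(F_{1,n},G)\in\mathcal P_s(L)$ for a small fixed $\gamma>0$. On $E'$, the log-likelihood ratio of the two models is
$$\gamma\ell^s(v_0/f)N(w)-O(n\ell^{2s+3})\ge c_2>0,$$
because $\ell^sx^3\asymp h^sH^3=1$ and $n\ell^{2s+3}\to0$. Thus
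$$P_{F_{1,n},G}(E)\ge e^{c_2}\{P_{F_0,G}(E)-O(e^{-x^3})\}.$$
The two probabilities cannot both be asymptotic to $\bar F_\tau(x)$. □

**Proof of Theorem 2.3.** Take $s=1$, so that $h=n^{-1/4}<\bar h$. Let $x\to\infty$ with $x=o(n^{1/15})$. By Lemma 3.1 and the Bernstein argument in its proof, the following hold outside an event of probability $O(e^{-x^3})$:

- the design is good;
- $|\nu_\pm/(n\bar h)-g(t_0)|\le C\bar h$;
- $|\nu(\mathcal I)-ng(t_0)|\mathcal I||\le x^2n^{1/3}\log n$ for all intervals within distance $Cxn^{-1/3}$ of $t_0$.

Fix such a design and $r\in[x/2,2x]$. On $\mathcal T$, we have $p_{\beta^\circ}=\theta+O(xn^{-1/3})$ and $p'_{\beta^\circ}=f+O(xn^{-1/3})$. The computation in Lemma 3.4(i) now gives
$$J^\circ(r)=Q(r)+O(x^4n^{-1/3}\log n)=Q(r)+o(1).$$
By Theorem 3.1 and Lemma 3.3, $\mathsf P(\check r\ge r)\sim\bar F_\tau(r)$.

We have $\mathsf E\tilde f=f+O(\bar h)$. The variable $\zeta=(\tilde f-\mathsf E\tilde f)/\bar h$ is independent of $\check r$. Since $n\bar h^5=1$, Hoeffding's inequality gives $\mathsf P(|\zeta|>z)\le2e^{-cz^2}$.

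Outside an event of probability $O(e^{-x^3})$, we have $\hat F_n(t_0)=\check F$, $|\check r|\le Cx$ and $|\zeta|\le Cx^{3/2}$. Then $|\tilde\sigma_n/\sigma-1|\le C\bar h(1+|\zeta|)=o(1)$. So the event in (2.4) lies between the events $\{\check r\ge x\pm Cx\bar h(1+|\zeta|)\}$. Given $\zeta$, their probabilities are
$$(1+o(1))\,\bar F_\tau(x)\exp\{O(x^3\bar h(1+|\zeta|))\}.$$
Since $x^3\bar h\to0$, integration over $\zeta$ proves the claim.

For bounded $x$, the same estimates give $\tilde\sigma_n/\sigma\to1$ in probability. The claim then follows from Theorem 3.1(i) and Lemmas 3.2 and 3.3. □

## 4. Applications

Let $0<\alpha_n\le1/2$ satisfy $\log(1/\alpha_n)=o(n^{s/(s+3)})$, and define $x_n$ by $\bar F_\tau(x_n)=\alpha_n/2$. By (2.1), $x_n=o(H)$.

### 4.1. Hypothesis testing

Reject $H_0:F_0(t_0)=\theta$ when $|Z_n(\theta)|\ge x_n$. By Theorem 2.1, the probability of a type I error is $\alpha_n(1+o(1))$, uniformly over the null pairs in $\mathcal P_s(L)$. For Lipschitz densities this allows $\log(1/\alpha_n)=o(n^{1/4})$. The range of Gao, Xiong and Zhao (2018) corresponds to $\log(1/\alpha_n)=o(n^{1/10}/(\log n)^{3/10})$.

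### 4.2. Pointwise confidence interval

Let $\mathcal C_n=\{\theta\in(0,1):|Z_n(\theta)|<x_n\}$.

**Theorem 4.1.** *The set $\mathcal C_n$ is an interval. Uniformly over $\mathcal P_s(L)$, it misses $F_0(t_0)$ with probability $\alpha_n(1+o(1))$, and its endpoints are $\hat F_n(t_0)\pm(1+o_P(1))x_n\sigma n^{-1/3}$.*

*Proof.* The function $J$ does not involve $\beta_0$, and $\inf_{\beta_0}D$ does not involve $\theta$. As $\theta$ moves toward $a$, the set $\mathcal T$ shrinks and the summands of $I$ decrease. So $Z_n(\theta)$ is nonincreasing in $\theta$, and $\mathcal C_n$ is an interval. Its coverage is given by Theorem 2.1.

Replacing $F_0(t_0)$ by $\theta=F_0(t_0)+o(h)$ shifts $\beta_0$ by $o(1)$, and otherwise leaves the proofs of Lemmas 3.4(i) and 3.5 unchanged. Hence, for each fixed $z$,
$$Z_n\big(\hat F_n(t_0)-zx_n\sigma n^{-1/3}\big)=(1+o_P(1))zx_n.$$
Taking $z$ on either side of $\pm1$ locates the endpoints. □

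These results are asymptotic. We make no claim about small samples or about adaptation to an unknown $s$.

## 5. Proof of Theorem 3.1

Section 5.1 proves part (i) by weak convergence. In Section 5.2, a change of measure extracts the factor $e^{-I}$ and leaves a positive random walk with an area penalty. Section 5.3 cuts this walk into blocks, each of which is close, after rescaling, to one fixed Brownian operator. Section 5.4 multiplies the blocks, which produces $e^{-\mu A}$, and completes the proof.

We work under $\mathsf P^\circ$ with a good design, and restrict $S$ to the inner part of the window. Write $p=p_{\beta^\circ}$, $\psi=\operatorname{logit}p$, $v=a(1-a)$ and $t_a=p^{-1}(a)$. On the window, $\psi'\asymp1$ and $|\psi''|\le C$.

### 5.1. The local limit

Put $\omega_0=\{nv_0g(t_0)\psi'(t_0)^2\}^{1/3}$ and $\varsigma=\omega_0/\psi'(t_0)$. Both are of order $n^{1/3}$. For $|r|=o(H)$, define
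$$X(w)=\{S(t_a+w/\omega_0)-S(t_a)\}/\varsigma.$$
By Lemma 3.1, the mean and variance of $X(w)$ tend to $w^2/2$ and $|w|$, locally uniformly. The jumps are independent and $O(n^{-1/3})$. So $X$ converges in law to $B(w)+w^2/2$, uniformly on compact sets.

For fixed $1\le w_1<w_2$, (3.5) gives
$$\limsup_n\mathsf P^\circ\Big(\inf_{w\ge w_2}X(w)\le X(w_1)\Big)\le e^{-c(w_2-w_1)},$$
and similarly on the left. Thus the minima of $X$ over half-lines also converge, jointly, in law.

For fixed $r$, the point $t_0$ corresponds to $w=-4^{1/3}r+o(1)$. The minimizer of $B(w)+w^2/2$ is a.s. unique and has the law of $4^{1/3}\tau$. By (3.4),
$$\mathsf P^\circ(\check r\ge r)\to P(\tau\le-r)=\bar F_\tau(r).$$
This proves part (i). From now on, $r\to\infty$ and $r=o(H)$. We abbreviate $I=I(\beta^\circ,r)$ and $A=A(\beta^\circ,r)\sim4^{1/3}r$.

### 5.2. An equivalent representation

Let $\tilde{\mathsf P}$ be obtained from $\mathsf P^\circ$ by changing the means of the indicators in $(t_0,t_a]$ to $a$. Then
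$$\log\frac{d\mathsf P^\circ}{d\tilde{\mathsf P}}=-I-\sum_{t_0<T_i\le t_a}(\psi(t_a)-\psi(T_i))(\delta_i-a)=-I-\int_{t_0}^{t_a}S\psi'\,dt.$$
Recall that $\lambda=\psi(t_a)-\psi(t_0)$. The variable $M$ is independent of the path to the right of $t_0$. Hence
$$\mathsf P^\circ(E_\pm)=e^{-I}\,\mathsf E^\circ\big[e^{\lambda(M\pm1)}\Psi(M\pm1)\big],\tag{5.1}$$
where
$$\Psi(z)=\tilde{\mathsf E}\Big[\exp\Big\{-\int_{t_0}^{t_a}(z+S)\psi'\,dt\Big\};\ z+\min_{t\ge t_0}S(t)\ge0\Big].$$
In particular, $\Psi(z)=0$ for $z<0$.

**Lemma 5.1.** *The variable $\lambda M$ converges in law to the exponential distribution with rate 2.*

*Proof.* The variable $\lambda M$ is the supremum of
$$w\mapsto\lambda\sum_{-w/(v\lambda^2)<i\le0}(\delta_{(i)}-a),$$
where $\delta_{(i)}$ is the indicator at $T_{(i)}$. For bounded $w$, the sum has $O(n^{2/3}/r^2)$ terms. Their examination times therefore lie within $n^{-1/3}$ of $t_0$, so each term has mean $-(1+o(1))v\lambda$ and variance $(1+o(1))v$. Since $\lambda\to0$, the process converges in law to $B(w)-w$ on compact sets.

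By (3.5), the probability that the process is nonnegative at some time after $w$ is at most $e^{-cw}$. So its supremum converges in law to $\sup_{w\ge0}(B(w)-w)$, which is exponential with rate 2. □

### 5.3. A strong approximation on blocks

Let $\omega(t)=\{nv\hat g(t)\psi'(t)^2\}^{1/3}$, so that $A=\int_{t_0}^{t_a}\omega$. Put $m=\lceil A\rceil$ and $d=A/m\in[1/2,1]$. Choose $t_0<t_1<\dots<t_m=t_a$ with $\int_{t_j}^{t_{j+1}}\omega=d$. Let
$$n_j=\nu((t_j,t_{j+1}]),\qquad\varsigma_j=(vn_j/d)^{1/2}\quad(0\le j<m),\qquad\varsigma_m=\varsigma_{m-1}.$$

The blocks have length of order $n^{-1/3}$. By (3.2) and $|\psi''|\le C$, the functions $\hat g$, $\psi'$ and $\omega$ are constant on any two adjacent blocks, up to factors $1+O(\epsilon_n)$. Also $n_j=(1+O(\epsilon_n))n\hat g(t_j)d/\omega(t_j)$. Therefore
$$\varsigma_j=(1+O(\epsilon_n))\frac{\omega(t_j)}{\psi'(t_j)}\sim\varsigma,\qquad\rho_j:=\frac{\varsigma_j}{\varsigma_{j+1}}=1+O(\epsilon_n),\qquad\lambda\varsigma_0\sim A.\tag{5.2}$$

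For $0\le w\le d$, let $X_j(w)$ be $\varsigma_j^{-1}$ times the sum of the first $\lfloor n_jw/d\rfloor$ jumps of $S$ in block $j$. Let $\pi_j$ be the image of the measure $\varsigma_j\psi'(t)\,dt$ on the block under the map $t\mapsto d\,\nu((t_j,t])/n_j$. By (3.2), this map equals $\omega(t_j)(t-t_j)+O(\epsilon_n)$. So (5.2) gives
$$\pi_j([0,w])=w+O(\epsilon_n),\qquad0\le w\le d.\tag{5.3}$$

For bounded $\varphi$ on $[0,\infty)$, define
$$K_j\varphi(y)=e^{\mu d}\,\tilde{\mathsf E}\Big[e^{-\int(y+X_j)\,d\pi_j}\varphi\big(\rho_j(y+X_j(d))\big);\ y+\min X_j\ge0\Big].$$
The blocks are independent, so
$$e^{\mu A}\Psi(\varsigma_0y)=K_0\cdots K_{m-1}V_n(y),\tag{5.4}$$
where
$$V_n(y)=\mathsf P^\circ\Big(\varsigma_my+\min_{t\ge t_a}\{S(t)-S(t_a)\}\ge0\Big).$$

Let $V(y)=P(y+\min_{w\ge0}\{B(w)+w^2/2\}\ge0)$. By the Cameron–Martin theorem, the minimum over $[0,i]$ has no atoms for any integer $i\ge1$. The overall minimum a.s. equals one of these minima, so $V$ is continuous. Section 5.1 and Pólya's theorem give $\|V_n-V\|_\infty\to0$.

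The Brownian counterpart of $K_j$ is $\Pi_d$, where
$$\Pi_w\varphi(y)=e^{\mu w}E\Big[e^{-\int_0^w(y+B)}\varphi(y+B(w));\ y+\min_{[0,w]}B\ge0\Big].$$
Write $\|\varphi\|_*$ for the sum of the supremum norm and the Lipschitz constant of $\varphi$.

**Lemma 5.2.** *Uniformly in $j$, we have $\|K_j\varphi-\Pi_d\varphi\|_\infty\le C\epsilon_n\|\varphi\|_*$ and $K_j1(y)\le C(y+\epsilon_n)$.*

*Proof.* We use the following theorem of Sakhanenko (1985). Let $\xi_i$ be finitely many independent centered variables with $\gamma E|\xi_i|^3e^{\gamma|\xi_i|}\le E\xi_i^2$. They can be coupled with independent centered normal variables $\xi_i'$ of the same variances so that, with an absolute constant $c_0>0$,
$$E\exp\Big\{c_0\gamma\max_l\Big|\sum_{i\le l}(\xi_i-\xi'_i)\Big|\Big\}\le1+\gamma\Big(\sum_iE\xi_i^2\Big)^{1/2}.$$

Under $\tilde{\mathsf P}$, the jumps in a block are i.i.d., centered and bounded by one, so $\gamma=1/2$ is allowed. The quantity $\varsigma_j\epsilon_n\asymp(h\log n)^{-1}$ exceeds a positive power of $n$. Combine the theorem with the Gaussian tail bound for the oscillation of $B$ between jump times. We obtain a coupling in which $\sup_{[0,d]}|X_j-B|\le\epsilon_n$ with probability at least $1-\epsilon_n$. Since $\min_{[0,d]}B$ has a bounded density, the second claim follows.

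On the coupling event, the two positivity constraints disagree only if $|y+\min B|\le\epsilon_n$. This has probability $O(\epsilon_n)$. Suppose instead that both constraints hold. Put $B^*=\sup_{[0,d]}|B|$ and
$$\Xi=\int B\,d\pi_j-\int_0^dB\,dw=\int_0^d\{\pi_j((w,d])-(d-w)\}\,dB(w).$$
By (5.3), $E|\Xi|\le C\epsilon_n$.

The integrals $\int(y+X_j)\,d\pi_j$ and $\int_0^d(y+B)$ are both at least $(y-B^*-1)_+/3$. They differ by at most $C\epsilon_n(1+y)+|\Xi|$. The two arguments of $\varphi$ differ by at most $C\epsilon_n(1+y+B^*)$. Hence the integrands in $K_j\varphi(y)$ and $\Pi_d\varphi(y)$ differ by at most
$$C\|\varphi\|_*\{\epsilon_n(1+y+B^*)+|\Xi|\}e^{-(y-B^*-1)_+/3}\le C\|\varphi\|_*\{\epsilon_n(1+B^*)+|\Xi|\}.$$
Taking expectations proves the first claim. □

### 5.4. Completion of the proof

The operator $-\frac12\partial_y^2+y$ on $(0,\infty)$, with a Dirichlet condition at zero, has eigenvalues $\mu_i$ and the complete orthonormal system of eigenfunctions
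$$\phi_i(y)=2^{1/6}\operatorname{Ai}(2^{1/3}(y-\mu_i))/\operatorname{Ai}'(-2^{1/3}\mu_i).$$
The Feynman–Kac formula gives the classical expansion [cf. Groeneboom (1989)]
$$\Pi_w\varphi=\sum_ie^{-(\mu_i-\mu)w}\langle\phi_i,\varphi\rangle\phi_i,\qquad w>0.$$

By the standard Airy asymptotics [Olver et al. (2010), Chapter 9], $\mu_i\asymp i^{2/3}$, and the norms $\|\phi_i\|_{L^1}$ and $\|\phi_i\|_*$ grow at most polynomially in $i$. The expansion thus extends from $L^2$ to bounded $\varphi$ by dominated convergence. With $\phi=\phi_1$, it gives
$$\|\Pi_w\varphi-\langle\phi,\varphi\rangle\phi\|_*\le Ce^{-cw}\|\varphi\|_\infty,\qquad w\ge1/2.\tag{5.5}$$
Both $\Pi_w\varphi$ and $\phi$ vanish at zero. Moreover, $\phi>0$ on $(0,\infty)$ and $\phi'(0)>0$.

**Lemma 5.3.** *Uniformly in $y\ge0$,*
$$e^{\mu A}\Psi(\varsigma_0y)=\langle\phi,V\rangle\phi(y)+o(1)(y+1/A).$$

*Proof.* We replace the blocks one at a time, as in Lindeberg's method. Put $\Gamma_{l,j}=K_l\cdots K_{j-1}$, with $\Gamma_{l,l}$ the identity. Then
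$$\Gamma_{l,j}\varphi-\Pi_{(j-l)d}\varphi=\sum_{i=l}^{j-1}\Gamma_{l,i}(K_i-\Pi_d)\Pi_{(j-1-i)d}\varphi.\tag{5.6}$$
By Lemma 5.2 and (5.5), each function to which $\Gamma_{l,i}$ is applied is bounded by $C\epsilon_n\|\varphi\|_*$.

Let $\Theta=\max_{0\le l\le j\le m}\|\Gamma_{l,j}1\|_\infty$, which is finite. The operators are positive, so (5.6) with $\varphi=1$ gives $\Theta\le C+Cm\epsilon_n\Theta$. Since $m\epsilon_n\to0$, we get $\Theta\le C$. Hence, for $i\ge1$,
$$\Gamma_{0,i}1(y)\le\Theta K_01(y)\le C(y+\epsilon_n).\tag{5.7}$$

Insert (5.7) in (5.6) with $l=0$ and $j=m$, treating the term $i=0$ separately. Together with (5.5) at $w=A$, this gives
$$|\Gamma_{0,m}\varphi(y)-\langle\phi,\varphi\rangle\phi(y)|\le C\|\varphi\|_*\{\epsilon_n+(m\epsilon_n+e^{-cA})y\}.$$
For fixed $\varphi$, the right side is $o(1)(y+1/A)$.

Given $\eta>0$, choose a bounded Lipschitz $\varphi$ with $\|\varphi-V\|_\infty\le\eta$. By (5.7),
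$$|\Gamma_{0,m}(V_n-\varphi)(y)|\le C(\eta+o(1))(y+\epsilon_n).$$
Also $|\langle\phi,V-\varphi\rangle\phi(y)|\le C\eta y$. Since $\eta$ is arbitrary, the lemma follows from (5.4). □

**Proof of Theorem 3.1(ii).** Let $Y=\lambda(M\pm1)$. By (5.1), (5.2) and Lemma 5.3,
$$Ae^{J^\circ(r)}\mathsf P^\circ(E_\pm)=\mathsf E^\circ\Big[e^Y\Big\{\langle\phi,V\rangle A\,\phi\Big(\frac Y{\lambda\varsigma_0}\Big)+o(1)(1+Y)\Big\};\ Y\ge0\Big].$$
The integrand is bounded by $C(1+Y)e^Y$, which is uniformly integrable by (3.6). By Lemma 5.1, the right side tends to
$$\langle\phi,V\rangle\phi'(0)\int_0^\infty ye^y\,2e^{-2y}\,dy=2\langle\phi,V\rangle\phi'(0).$$
With (3.4) and $A\sim4^{1/3}r$, this shows that
$$re^{J^\circ(r)}\mathsf P^\circ(\check r\ge r)\to c_*$$
whenever $r\to\infty$ and $r=o(H)$, where $c_*>0$ is an absolute constant.

For fixed $r>0$, part (i) and Lemma 3.4(i) show that the same quantity tends to $re^{Q(r)}\bar F_\tau(r)$. By (2.1), this tends to $c_\tau$ as $r\to\infty$. Letting $r$ grow sufficiently slowly with $n$ gives $c_*=c_\tau$. □
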